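\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib}
\usepackage[margin=2cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\begin{document}
\title{\bf Minimax Testing of Symmetry for Bivariate Copulas\\ with Unknown Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\rule{\textwidth}{0.8pt}
\begin{abstract}
The number of observations needed to test the symmetry of a bivariate copula is determined, up to constant factors, when the margins are continuous and unknown. The alternatives have a bounded copula density with H\"older exponent $s\in(0,1]$ and constant $L\ge1$, and lie at total variation distance at least $\varepsilon$ from every law with a symmetric copula. For small $\varepsilon$ and $k=(L/\varepsilon)^{1/s}$, the answer is $k/\varepsilon^2+(k/\varepsilon)^{4/3}$, against $k/\varepsilon^2$ for known margins. For fixed $L$, the minimax rate thus changes from $n^{-s/(2s+1)}$ to $n^{-3s/(4s+4)}$ when $s$ falls below $1/2$. It is attained by a rank test which searches exhaustively over alignments of the two axes and keeps its level in finite samples under every symmetric copula. For $s<1/2$, there are also copulas whose symmetry can be rejected with far fewer observations than are needed to tell them from their transposes.
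\end{abstract}
\noindent\rule{\textwidth}{0.8pt}

\section{Introduction}

Many bivariate copulas in everyday use, including the Archimedean and elliptical ones, are symmetric in their arguments, and checking this property is a common first step in dependence modelling. \citet{GNQ} compared the empirical copula with its transpose, \citet{BBQ} worked with characteristic functions, \citet{BS} obtained critical values by randomization, and \citet{BG} used pattern frequencies. \citet{KST} and \citet{LB} smoothed the statistics by Bernstein polynomials. The theory in these papers concerns limiting distributions and consistency. \citet{LB} found in simulations that the power depends on the amount of smoothing, and left its choice open. Behind this lies a more basic question: how many observations does the best test need, and how many of them are spent on the unknown margins?

Let $(X,Y)$ have continuous margins and copula $C$, and put $C^\top(u,v)=C(v,u)$. The hypotheses are
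\[
\mathscr H_0: C=C^\top\qquad\text{versus}\qquad \mathscr H_1: C\ne C^\top .
\]
Copulas are identified with probability measures. The size of a departure from $\mathscr H_0$ is measured by
\[
\Delta(C)=\inf\big\{\TV(C,Q):\ Q\text{ is a law on }[0,1]^2\text{ with continuous margins and a symmetric copula}\big\},
\]
where $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. This is the error of the best model with a symmetric copula when, as in applications, the margins are fitted freely.

Suppose that under the alternative $\Delta(C)\ge\varepsilon$, with $\varepsilon$ small, and that $C$ has a bounded density with H\"older exponent $s\in(0,1]$ and constant $L\ge1$. The density then varies by at most $\varepsilon$ over distances $1/k$, where $k=(L/\varepsilon)^{1/s}$. The main result, Theorem~\ref{thm:main}, is that the necessary and sufficient sample size is of order
\begin{equation}\label{eq:main}
\frac{k}{\varepsilon^2}+\Big(\frac k\varepsilon\Big)^{4/3}.
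\end{equation}
No logarithmic factor is lost, and nothing is assumed about the symmetric copula under $\mathscr H_0$. The second term is due entirely to the unknown margins. It dominates when $k\varepsilon^2$ is large, which happens for $s<1/2$ when $L$ is fixed, and for every $s\le1$ when $L$ is large enough.

The first term of \eqref{eq:main} is the classical one for testing bivariate densities; see \citet{Ing}, \citet{APS} and \citet{KBW}. The closest result for copulas is due to \citet{GT}, who obtained the adaptive form of the classical rate for the fit of a parametric family. They require $s\ge1/2$ and attribute this to the use of ranks. Formula \eqref{eq:main} shows that for symmetry this threshold is real, and gives the rate below it. \citet{Col} studied minimax testing up to an unknown shift, which is a one-dimensional nuisance parameter. Expression \eqref{eq:main} also happens to be the cost of comparing two arbitrary distributions on $k^2$ symbols \citep{CDVV}. There the second term comes from unusually heavy symbols, which a bounded density does not have.

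The paper proceeds as follows. Section~\ref{sec:test} defines the test and gives its level and power. Section~\ref{sec:opt} contains the matching lower bound. Section~\ref{sec:two} shows that two-sample tests cannot in general reach \eqref{eq:main}, and Section~\ref{sec:final} discusses limitations. The longer proofs are collected in the Appendix. Throughout, $a\lesssim b$ means $a\le Kb$ for a constant $K$, whose value may change between lines, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\section{A testing procedure based on alignments of the ranks}\label{sec:test}

\subsection{Description of the test statistics}

An empirical quantile is wrong by about $n^{-1/2}$. On a grid with $m\gg\sqrt n$ cells per axis, the $i$th row and the $i$th column of the table of ranks therefore refer to different parts of $[0,1]$, and the table can be far from symmetric under $\mathscr H_0$. The offset behaves like a Brownian bridge and moves by one cell about $m^2/n$ times. The test tries all offsets of this kind.

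Split a random sample of size $3n$ into groups $0,1,2$ of size $n$. As in \citet{GT}, one group is reserved for the margins. Let $m\ge8$ be a power of two, and let $H_1$ and $H_2$ be $m$ times the empirical distribution functions of $X$ and $Y$ in group $0$. With $w(t)=(1-|t|)_+$, define
\[
f_g(x,y)=\frac1n\sum_{l\in\text{group }g}w\big(H_1(X_l)-x\big)\,w\big(H_2(Y_l)-y\big),\qquad g=1,2,\quad (x,y)\in\mathbb R^2 .
\]
Let $\LL=\frac18\mathbb Z$ and $R=\lceil\kappa_1(1+m^2/n)\rceil$. An \emph{alignment} is a sequence $\mathbf x=(x_0,\dots,x_{m-1})$ in $\LL$ such that
\[
x_0=0,\qquad |x_{i+1}-x_i-1|\le\tfrac14,\qquad |x_{m-1}-(m-1)|\le\tfrac12,
\]
and such that $x_i-i$ is constant on each piece of some partition of $\{0,\dots,m-1\}$ into at most $R$ dyadic intervals $\{a2^j,\dots,(a+1)2^j-1\}$. These partitions correspond to binary trees with at most $R$ leaves, so there are at most $4^R$ of them. Each jump has five possible values. Hence there are at most $20^R$ alignments.

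Put $\mathcal I=\{3,\dots,m-3\}$, so that $x_i\in[2,m-2]$ for $i\in\mathcal I$. For alignments $\mathbf x,\mathbf y$, consider the linear maps
\[
\mathcal D_{\mathbf{xy}}f=\big(f(x_i,y_j)-f(x_j,y_i)\big)_{i,j\in\mathcal I},\qquad
\mathcal Gf=(\partial_1f,\partial_2f,\partial_1\partial_2f),\qquad
\mathcal Nf=\big(f(z)\big)_{z\in\LL^2}.
\]
The first and third take values in $\ell^2$, and the second in $L^2([1,m-1]^2)^3$. The statistics
\[
\widehat D_{\mathbf{xy}}=\langle\mathcal D_{\mathbf{xy}}f_1,\mathcal D_{\mathbf{xy}}f_2\rangle,\qquad
\widehat G=\langle\mathcal Gf_1,\mathcal Gf_2\rangle,\qquad
\widehat N=\langle\mathcal Nf_1,\mathcal Nf_2\rangle
\]
measure asymmetry, roughness and concentration. The hypothesis $\mathscr H_0$ is rejected if
\begin{equation}\label{eq:test}
\min_{\mathbf x,\mathbf y}\widehat D_{\mathbf{xy}}>\kappa_2\Big(\widehat G_++\frac mn\widehat N\Big).
\end{equation}
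The term $\widehat G_+$ allows for the misalignment that remains within a cell.

\subsection{Finite sample behaviour of the test}

The following condition is used for the power only.

\begin{assumption}\label{ass}
The copula $C$ has a density $c$ on $[0,1]^2$ with $c\le B$ and $|c(z)-c(z')|\le L|z-z'|^s$, where $s\in(0,1]$, $L\ge1$ and $B\ge2$.
\end{assumption}

\begin{thm}\label{thm:upper}
Let $\alpha\in(0,1/2)$. There are $\kappa_0,\kappa_1,\kappa_2\ge1$, depending only on $\alpha$, such that the following holds for all continuous margins whenever $n\ge\kappa_0m^{4/3}$.
\begin{enumerate}
\item For every symmetric copula, the test \eqref{eq:test} rejects with probability at most $\alpha$.
\item If $C$ satisfies Assumption~\ref{ass} and
\begin{equation}\label{eq:power}
\Delta(C)^2\ge K\Big(L^2m^{-2s}+\frac mn+\frac{m^2}{n^{3/2}}\Big),
\end{equation}
where $K$ depends only on $\alpha$ and $B$, it rejects with probability at least $1-\alpha$.
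\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}
For fixed $L$, the bound \eqref{eq:power} is optimized by $m\asymp\min\{n^{1/(2s+1)},n^{3/(4s+4)}\}$. If $s$ and $L$ are unknown, split a sample of size $n$ into $J=\lceil8\log(\alpha^{-1}\log_2n)\rceil$ parts. Run the test of level $1/4$ on each part for every admissible $m$, and reject if a majority rejects for some $m$. By Hoeffding's inequality each majority errs with probability at most $e^{-J/8}$. The level is thus at most $\alpha$, and the power is guaranteed under \eqref{eq:power} for the best $m$, with $n$ replaced by $\lfloor n/(3J)\rfloor\asymp n/\log\log n$.
\end{remark}

\section{Minimax optimality}\label{sec:opt}

The last term in \eqref{eq:power} is the price of searching over alignments. The next theorem shows that no test avoids it, whether or not it is based on ranks. From now on, $k=(L/\varepsilon)^{1/s}$.

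\begin{thm}\label{thm:lower}
For $s\in(0,1]$ and $\eta>0$ there are $\kappa,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $L\ge1$. Consider the laws on $[0,1]^2$ for which $X$ is uniform, $Y$ has a density within $\eta$ of $1$, and $C$ satisfies Assumption~\ref{ass} with $1/2\le c\le3/2$. If
\[
n\le\kappa\big\{k/\varepsilon^2+(k/\varepsilon)^{4/3}\big\},
\]
then for every test of $C=C^\top$ against $\Delta(C)\ge\varepsilon$ based on $n$ observations, the two maximal error probabilities over these laws add up to at least $1-\eta$. If $n\le\kappa k/\varepsilon^2$, the same holds with $Y$ uniform.
\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The proof compares a symmetric and an unconstrained random perturbation of independence, seen through a margin that deviates from the uniform one by a random walk. A prior on paths was used for another detection problem by \citet{ACHZ}. The difficulty here is that both perturbations are strong enough to be distinguished from independence, so Ingster's second moment method cannot be applied with independence as the reference. After matching moments, in the manner of \citet{LNS}, each law is written as a superposition of point processes. The factor which the two laws share is removed, and the second moment is computed for the remaining factor, which is a signed measure.

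Let $n^*(L,\varepsilon)$ be the smallest sample size for which some test has, for all continuous margins, level at most $\alpha$ under every symmetric copula and power at least $1-\alpha$ under every copula satisfying Assumption~\ref{ass} with $\Delta(C)\ge\varepsilon$. Define $n^\circ(L,\varepsilon)$ in the same way for known margins.

\begin{thm}\label{thm:main}
Fix $s\in(0,1]$, $B\ge2$ and $\alpha\in(0,1/2)$. There is $\varepsilon_0>0$ such that, uniformly in $L\ge1$ and $\varepsilon\le\varepsilon_0$,
\[
n^*(L,\varepsilon)\asymp\frac k{\varepsilon^2}+\Big(\frac k\varepsilon\Big)^{4/3},\qquad n^\circ(L,\varepsilon)\asymp\frac k{\varepsilon^2}.
\]
In particular, for fixed $L$ and unknown margins, the minimax separation rate in $\Delta$ is $n^{-s/(2s+1)}$ for $1/2\le s\le1$ and $n^{-3s/(4s+4)}$ for $0<s<1/2$.
\end{thm}
\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower} with $\eta<1-2\alpha$. For the upper bound on $n^*$, take the smallest power of two $m\ge8$ with $KL^2m^{-2s}\le\varepsilon^2/2$ in Theorem~\ref{thm:upper}. Then $m\asymp k$, and the remaining conditions hold when $n$ is a large multiple of \eqref{eq:main}. For known margins, the end of Appendix~\ref{app:upper} shows that $n\ge\kappa_0m$ suffices and that the last term of \eqref{eq:power} can be dropped.
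\end{proof}

\section{Comparison with two-sample tests}\label{sec:two}

A natural approach to $\mathscr H_0$ is to swap the coordinates in half of the sample and then test the equality of two copulas, for instance as in \citet{RS}. The following result shows that this reduction loses information.

\begin{thm}\label{thm:glide}
For $s\in(0,1]$ there are $K,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $L\ge1$, the following exist: a copula $C$ satisfying Assumption~\ref{ass} with $B=2$ and $\Delta(C)\ge\varepsilon$, and a law $P$ with continuous margins and copula $C^\top$, such that
\[
\TV\big(C^{\otimes n},P^{\otimes n}\big)\le K\sqrt n/k\qquad\text{for all }n.
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:glide}.
\end{proof}

The laws $P$ and $C^\top$ have the same copula. Hence a two-sample test with level $\alpha$ for all copulas and continuous margins has power at most $\alpha+K\sqrt n/k$ on samples of size $n$ from $C$ and $C^\top$. It needs at least order $k^2$ observations, and $k^2/n^*\asymp(k\varepsilon^2)^{2/3}$ when $k\varepsilon^2\ge1$. When $k\varepsilon^2$ is large, one can therefore establish that $C\ne C^\top$ long before one can say which of the two generated the data. The density in Theorem~\ref{thm:glide} is built from a periodic pattern with a glide reflection, but no mirror, parallel to the diagonal. A small change of one margin turns the pattern into its transpose, yet cannot make it symmetric.

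\section{Final remarks}\label{sec:final}

The sample size for testing symmetry against bounded H\"older copula densities with $s\le1$ was found up to constants, together with a smoothing order that attains it. The test is a theoretical benchmark. Its constants were not optimized, and no simulations are reported. Its level is guaranteed for all symmetric copulas, singular ones included, but its power was not studied for densities that are unbounded at the corners, such as the Clayton and Gumbel--Hougaard densities.

The minimum in \eqref{eq:test} runs over $\exp\{O(1+m^2/n)\}$ pairs. For fixed $L$ and the optimal $m$, this bound is constant when $s\ge1/2$ and superpolynomial when $s<1/2$. Whether \eqref{eq:main} can always be attained in polynomial time is left open, as are the corresponding questions for radial symmetry and for more than two variables.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

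The inequalities of Bernstein, McDiarmid and Azuma--Hoeffding are used in their standard forms; see \citet{BLM}. The test depends only on ranks, so the margins are taken to be uniform. Here ``w.h.p.'' means with probability at least $1-\alpha/10$, and each part of the theorem uses at most ten such events. Implied constants depend only on $\alpha$ and, in the part on power, on $B$.

The intervals $[(i-1)/m,i/m]$ are called cells. Let $H$ be $H_1$ or $H_2$, and let $o(J)$ be the oscillation of $H(u)-mu$ over an interval $J$. If $J$ contains $\nu$ points of group $0$, then
\[
o(J)\le(m/n)\big(|\nu-n|J||+2\nu\,\mathrm{KS}\big),
\]
where $\mathrm{KS}$ is the Kolmogorov distance of these points from the uniform law on $J$. Since $\PP(\sqrt\nu\,\mathrm{KS}>t\mid\nu)\le2e^{-2t^2}$ \citep{Mas}, binomial moment bounds give
\begin{equation}\label{eq:osc}
\E\,o(J)^8\lesssim(m^2|J|/n)^4,\qquad |J|\ge1/m .
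\end{equation}
Let $\lambda(t)$ be the length of $\{u\in[0,1]:H(u)<t\}$. For $l=0,\dots,m$, let $d_l$ be the oscillation of $m\lambda(t)-t$ over $[l-3,l+3]\cap[0,m]$.

\begin{lem}\label{lem:align}
If $\kappa_0$ and $\kappa_1$ are large, then w.h.p.\ all of the following hold.
\begin{enumerate}
\item[(a)] Every cell $J$ has $o(J)\le1/8$, so that $H$ increases across it by between $7/8$ and $9/8$.
\item[(b)] Some alignment satisfies $|x_i-H(i/m)|\le1/4$ for all $i$.
\item[(c)] $\max_ld_l\lesssim1$ and $\sum_ld_l^2\lesssim m^2/n$.
\end{enumerate}
\end{lem}
\begin{proof}
By \eqref{eq:osc}, (a) fails with probability $O(m^5/n^4)=O(\kappa_0^{-4})$.

For (b), use adaptive bisection as in \citet{BiS}: starting from $[0,1]$, halve every interval with $o(J)>1/8$. Under (a), no cell is halved. The expected number of dyadic intervals of length at least $1/m$ with $o(J)>1/8$ is
\[
\lesssim\sum_{j\ge0}2^j\min\big\{1,(2^{-j}m^2/n)^4\big\}\lesssim1+m^2/n .
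\]
By Markov's inequality there are at most $R$ pieces, except with probability $O(1/\kappa_1)$. If $i/m$ lies in the piece $[t,t')$, let $x_i-i$ be a point of $\LL$ nearest to $H(t)-mt$. Then $|x_i-H(i/m)|\le3/16$, and $x_i-i$ jumps by at most $1/8+2/16$. The conditions at the ends follow from $H(0)=0$ and $H(1)=m$.

For (c), note that $t\le H(\lambda(t))\le t+m/n$. Thus $d_l\le o(J_l)+m/n$, where $J_l$ is the smallest interval containing $\lambda([l-3,l+3]\cap[0,m])$. Under (a), each $J_l$ meets a bounded number of cells, and each cell meets a bounded number of the $J_l$. The sum of $o(J)^2$ over all cells has mean $O(m^2/n)$, so Markov's inequality applies again.
\end{proof}

Condition on group $0$. Let $Z=(H_1(U),H_2(V))$ with $(U,V)\sim C$, and put
\[
f=\E f_1,\qquad D_{\mathbf{xy}}=\|\mathcal D_{\mathbf{xy}}f\|^2,\qquad G=\|\mathcal Gf\|^2,\qquad N=\|\mathcal Nf\|^2 .
\]
Let $p_{ij}$ be the probability that $Z$ rounds to the integer point $(i,j)$. As $f(i,j)\ge p_{ij}/4$,
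\begin{equation}\label{eq:N}
(m+1)^{-2}\le\sum_{i,j}p_{ij}^2\le16N .
\end{equation}

\begin{lem}\label{lem:var}
Let $T$ be $G$, $N$, or $D_{\mathbf{xy}}$ for one pair of alignments. Given group $0$, w.h.p.
\[
|\widehat T-T|\le T/2+K(m/n)N .
\]
For $T=N$ and large $\kappa_0$, this implies $N/4\le\widehat N\le2N$.
\end{lem}
\begin{proof}
Let $\Phi(Z)$ be the image of $w(Z_1-\cdot)w(Z_2-\cdot)$ under the linear map defining $T$, and let $\Sigma=\E\,\Phi(Z)\otimes\Phi(Z)$. The statistic $\widehat T$ is the inner product of two independent sample means of $\Phi$. So it has mean $T$ and variance at most $2T\|\Sigma\|_{\rm HS}/n+\|\Sigma\|_{\rm HS}^2/n^2$, where HS denotes the Hilbert--Schmidt norm.

For the maps $\mathcal G$, $\mathcal N$ and $f\mapsto(f(x_i,y_j))$, the norm of $\Phi$ is bounded and $\langle\Phi(z),\Phi(z')\rangle=0$ when $|z-z'|_\infty\ge2$. With $Z'$ an independent copy of $Z$, it follows that
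\[
\|\Sigma\|_{\rm HS}^2=\E\langle\Phi(Z),\Phi(Z')\rangle^2\lesssim\sum_{i,j}p_{ij}^2\lesssim N .
\]
The same holds for $\mathcal D_{\mathbf{xy}}$, which is the third map followed by an operator of norm at most $2$. Now use Chebyshev's inequality and the bound $\sqrt N\lesssim mN$ from \eqref{eq:N}.
\end{proof}

\paragraph{Level.}
Let $C$ be symmetric, and suppose that Lemma~\ref{lem:align}(a)--(c) hold for $H_1$ and $H_2$. Put $x_i^*=H_1(i/m)$ and $y_i^*=H_2(i/m)$. For $i\in\mathcal I$, let $A_i=[(i-2)/m,(i+2)/m]$, and let $e_i$ be the sum of the values of $o(A_i)$ for $H_1$ and $H_2$. By (a), the functions $w(H_1(u)-x_i^*)$, $w(H_2(u)-y_i^*)$ and $w(mu-i)$ vanish outside $A_i$. The first two differ from the third by at most $e_i$. Therefore
\[
\Big|f(x_i^*,y_j^*)-\int w(mu-i)w(mv-j)\dd C(u,v)\Big|\le(e_i+e_j)\,C(A_i\times A_j),
\]
and the integral is symmetric in $(i,j)$. Since $\E e_i^2\lesssim m/n$ by \eqref{eq:osc}, Markov's inequality gives, w.h.p.,
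\[
\sum_{i,j\in\mathcal I}\big\{f(x_i^*,y_j^*)-f(x_j^*,y_i^*)\big\}^2\lesssim\frac mn\sum_{i,j\in\mathcal I}C(A_i\times A_j)^2\lesssim\frac mnN .
\]
The last step uses \eqref{eq:N}: by (a), each $C(A_i\times A_j)$ is at most a sum of boundedly many of the $p_{ab}$, and each $p_{ab}$ is used a bounded number of times.

Let $\mathbf x,\mathbf y$ be the alignments from (b). The squares $S_{ij}$ of side $1/2$ centred at $(x_i,y_j)$, $i,j\in\mathcal I$, are disjoint subsets of $[1,m-1]^2$, and $S_{ij}$ contains $(x_i^*,y_j^*)$. Within such a square,
\[
|\partial_1f(x,y)|\le\int\big\{2|\partial_1f(x,t)|+|\partial_1\partial_2f(x,t)|\big\}\dd t,
\]
and likewise for $\partial_2f$. Integrating along a horizontal and a vertical segment gives $|f(x_i,y_j)-f(x_i^*,y_j^*)|^2\lesssim\int_{S_{ij}}|\mathcal Gf|^2$. Hence $D_{\mathbf{xy}}\lesssim G+(m/n)N$. The pair $(\mathbf x,\mathbf y)$ depends only on group $0$, so three applications of Lemma~\ref{lem:var} yield
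\[
\widehat D_{\mathbf{xy}}\lesssim G+(m/n)N\lesssim\widehat G_++(m/n)\widehat N .
\]
Taking $\kappa_2$ large proves the first assertion.

\paragraph{Power.}
Let $C$ satisfy Assumption~\ref{ass}, and suppose again that (a)--(c) hold for $H_1$ and $H_2$. Put $\omega=Lm^{-s}\ge1/m$.

\emph{Step 1: the critical value.} By (a), $Z$ falls in any square of side $2$ with probability $O(m^{-2})$. Thus $f\lesssim m^{-2}$ and $N\lesssim m^{-2}$. For $x\in[1,m-1]$, the function $u\mapsto w(H(u)-x)$ is supported within $O(1/m)$ of $\lambda(x)$. Integration by parts against $\mathrm d\lambda$ gives
\[
m\int_0^1w(H(u)-x)\dd u=1+O(d_{\lfloor x\rfloor}),\qquad m\int_0^1w'(H(u)-x)\dd u=O(d_{\lfloor x\rfloor}),
\]
the latter for almost all $x$. Write $\lambda_1,d^{(1)}$ and $\lambda_2,d^{(2)}$ for the two coordinates, and put $r(x,y)=\omega+d^{(1)}_{\lfloor x\rfloor}+d^{(2)}_{\lfloor y\rfloor}$. Replacing $c$ by its value at $(\lambda_1(x),\lambda_2(y))$ shows that, on $[1,m-1]^2$,
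\begin{equation}\label{eq:local}
m^2f(x,y)=c\big(\lambda_1(x),\lambda_2(y)\big)+O\big(r(x,y)\big),\qquad m^2|\mathcal Gf|\lesssim r\quad\text{almost everywhere}.
\end{equation}
By (c), $m^2G\lesssim\omega^2+m/n$. Two applications of Lemma~\ref{lem:var} then give
\begin{equation}\label{eq:crit}
m^2\big\{\widehat G_++(m/n)\widehat N\big\}\lesssim\omega^2+m/n .
\end{equation}

\emph{Step 2: every pair of alignments shows asymmetry.} Given $\mathbf x,\mathbf y$, put $I_i=[\lambda_1(x_i),\lambda_1(x_{i+1}))$ and $J_i=[\lambda_2(y_i),\lambda_2(y_{i+1}))$ for $i\in\mathcal I$. Complete both families to partitions of $[0,1]$ by adding an interval at each end. All these intervals have positive length of order at most $1/m$.

Let $Q$ spread the mass $\{C(I_i\times J_j)+C(I_j\times J_i)\}/2$ uniformly over $I_i\times J_j$. The increasing piecewise linear map taking each $J_j$ onto $I_j$ makes $Q$ exchangeable, so $Q$ has a symmetric copula. Consequently
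\[
\Delta(C)\le\TV(C,Q)\lesssim\omega+\sum_{i,j\in\mathcal I}\big|C(I_i\times J_j)-C(I_j\times J_i)\big|,
\]
where the end intervals contribute $O(1/m)=O(\omega)$. Since $m|I_i|=x_{i+1}-x_i+O(d^{(1)}_{\lfloor x_i\rfloor})$, and similarly for $J_j$, \eqref{eq:local} implies
\[
m^2\big|C(I_i\times J_j)-f(x_i,y_j)\big|\lesssim r(x_i,y_j)+|x_{i+1}-x_i-1|+|y_{j+1}-y_j-1| .
\]
By (c), the right-hand side has average $O(\omega+\sqrt{m/n}+R/m)$ over $i,j$, and $R/m\lesssim\omega+m/n$. The Cauchy--Schwarz inequality now gives, for all alignments,
\begin{equation}\label{eq:signal}
\Delta(C)^2\lesssim m^2D_{\mathbf{xy}}+\omega^2+m/n .
\end{equation}

\emph{Step 3: the noise, uniformly over alignments.} By Markov's inequality, $\|\mathcal N(f_1-f)\|^2\lesssim1/n$ w.h.p. For $z\in\LL^2$, let $\nu_z$ count the observations in group $1$ with $|Z-z|_\infty<1$. Then $f_1(z)\le\nu_z/n$ and
\[
\E\sum_z\nu_z(\nu_z-1)(\nu_z-2)\lesssim n^3/m^4 .
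\]
As $n\ge m^{4/3}$, it follows that $\max_{\LL^2}f_1\lesssim m^{-4/3}$ w.h.p. On these two events, for every pair of alignments, both arrays $h=\mathcal D_{\mathbf{xy}}f$ and $h=\mathcal D_{\mathbf{xy}}f_1$ satisfy
\[
\|h\|\lesssim D_{\mathbf{xy}}^{1/2}+n^{-1/2},\qquad\|h\|_\infty\lesssim m^{-4/3}.
\]
For a fixed array $h$ and the feature $\Phi$ of $\mathcal D_{\mathbf{xy}}$, the variable $\langle h,\Phi(Z)\rangle$ is $O(\|h\|_\infty)$ and has second moment $O(\|h\|^2/m^2)$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
\[
\big|\langle h,\mathcal D_{\mathbf{xy}}(f_g-f)\rangle\big|\lesssim\frac{\|h\|}m\sqrt{\frac tn}+\|h\|_\infty\frac tn .
\]
Apply this to the last two terms of
\[
\widehat D_{\mathbf{xy}}=D_{\mathbf{xy}}+\langle\mathcal D_{\mathbf{xy}}f,\mathcal D_{\mathbf{xy}}(f_1-f)\rangle+\langle\mathcal D_{\mathbf{xy}}f_1,\mathcal D_{\mathbf{xy}}(f_2-f)\rangle,
\]
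conditioning on group $1$ for the final one. There are at most $400^R$ pairs, so a union bound allows $t\asymp1+m^2/n\lesssim m^{2/3}$. Thus w.h.p., for all pairs at once,
\[
m^2\widehat D_{\mathbf{xy}}\ge\frac{m^2D_{\mathbf{xy}}}2-K\,\frac{t+m\sqrt t+m^{2/3}t}{n}\ge\frac{m^2D_{\mathbf{xy}}}2-K'\Big(\frac mn+\frac{m^2}{n^{3/2}}\Big).
\]
Together with \eqref{eq:crit} and \eqref{eq:signal}, this shows that the test rejects under \eqref{eq:power}. \qed

\paragraph{Known margins.}
Take $H_1(u)=H_2(u)=mu$ and keep only the alignment $x_i=y_i=i$. Then (a)--(c) hold with all oscillations equal to zero. Lemma~\ref{lem:var} needs only $n\ge\kappa_0m$, and it replaces Step 3. This gives Theorem~\ref{thm:upper} for $n\ge\kappa_0m$, without the term $m^2/n^{3/2}$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Notation is local to this appendix, and implied constants are absolute unless stated otherwise. For measures, $\|\cdot\|$ is the total variation norm, so that $\|P-Q\|=2\TV(P,Q)$.

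\begin{lem}\label{lem:far}
Let $C$ have a continuous density $c\le2$, and suppose that $\Delta(C)<\varepsilon$. Then there are nondecreasing maps $a,b:(0,1)\to[0,1]$ such that $a-\id$ and $b-\id$ have supremum norm at most $\varepsilon$ and total variation at most $2\varepsilon$, and
\[
\iint\big|c(a(u),b(v))-c(a(v),b(u))\big|\dd u\dd v\le20\varepsilon .
\]
\end{lem}
\begin{proof}
Take $Q$ as in the definition of $\Delta$ with $\|C-Q\|\le2\varepsilon$. Its margins $\mathrm dF$ and $\mathrm dG$ are within $2\varepsilon$ of Lebesgue measure in norm. Let $a,b$ be their quantile functions. Since $\mathrm dF$ gives mass $u'-u$ to $(a(u),a(u')]$, the claims on $a-\id$ follow, and likewise those on $b-\id$. Moreover, $\|c\cdot\mathrm dF\otimes\mathrm dG-Q\|\le8\varepsilon+2\varepsilon$. The map $(F,G)$ sends the first of these measures to the one with density $c(a(u),b(v))$, and it sends $Q$ to a symmetric measure.
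\end{proof}

\emph{Step 1: two random copulas.} Let $m$ be a multiple of $8$, and let $|t|_\circ$ be the distance from $t$ to $\mathbb Z$. The modulated Fej\'er kernel
\[
\psi(t)=\cos(4\pi mt)\Big(\frac{\sin\pi mt}{m\sin\pi t}\Big)^2
\]
has Fourier coefficients $\hat\psi(l)=(2m)^{-1}(1-\big||l|-2m\big|/m)_+$, which vanish unless $m<|l|<3m$. Put $\psi_i(t)=\psi(t-i/(6m))$ for $1\le i\le6m$. Two such frequencies add up to less than $6m$ in absolute value, so
\[
\sum_i\psi_i(t)\psi_i(t')=\rho(t-t'),\qquad\text{where }\hat\rho(l)=6m\,\hat\psi(l)^2 .
\]
Here $\rho(0)\ge2$ and $\sum_l\hat\rho(l)^2\lesssim1/m$. From the formula for $\psi$, and because $\rho$ is $6m$ times the convolution of $\psi$ with itself,
\begin{equation}\label{eq:decay}
|\psi(t)|+|\rho(t)|+m^{-1}\big(|\psi'(t)|+|\rho'(t)|\big)\lesssim(1+m|t|_\circ)^{-2}.
\end{equation}
Let the $\xi_{ij}$ be independent and take the values $0,\sqrt3,-\sqrt3$ with probabilities $2/3,1/6,1/6$. Their first five moments are standard normal, and their higher moments lie between $0$ and the normal ones. Define
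\[
g_1(u,v)=\sum_{i,j}\xi_{ij}\psi_i(u)\psi_j(v),\qquad g_0(u,v)=\frac{g_1(u,v)+g_1(v,u)}{\sqrt2}.
\]
Their covariance kernels are
\[
\Sigma_1=\rho(u-u')\rho(v-v'),\qquad\Sigma_0=\Sigma_1+\rho(u-v')\rho(v-u').
\]
By \eqref{eq:decay}, $|g_\iota|\lesssim1$ and $|\nabla g_\iota|\lesssim m$ for $\iota=0,1$. Put $\theta=10^4\varepsilon$. For small $\varepsilon$, the function $1+\theta g_\iota$ takes values in $[1/2,3/2]$. It is the density of a copula $C_\iota$, because $\int\psi=0$, and its H\"older constant is at most $K\theta m^s$. Choose the largest $m$ with $K\theta m^s\le L$. Then $m\asymp k\ge1/\varepsilon$, with constants depending on $s$. The copula $C_0$ is symmetric.

\medskip\emph{Step 2: $\PP\{\Delta(C_1)\ge\varepsilon\}\to1$ as $m\to\infty$.} Suppose that $\Delta(C_1)<\varepsilon$, and take $a,b$ from Lemma~\ref{lem:far}. Let $u_i=(i+t)/m$ and $v_j=1/2+(j+t')/m$ for $0\le i,j<m/4$. By averaging, some $t,t'\in(0,1)$ satisfy
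\[
\sum_{i,j}\big|g_1(a(u_i),b(v_j))-g_1(a(v_j),b(u_i))\big|\le20\varepsilon m^2/\theta=m^2/500 .
\]
Discard $i$ if $a$ or $b$ increases by less than $1/(2m)$ between $u_i$ and $u_i+1/m$, and treat $j$ in the same way. At most $8\varepsilon m\le m/8$ indices of each kind are lost. One obtains four $1/(2m)$-separated sequences of length $m/8$, with $x_i,y_i\in[0,0.3]$ and $x_j',y_j'\in[0.45,0.8]$, for which
\[
V=\sum_{i,j}\big|g_1(x_i,y_j')-g_1(x_j',y_i)\big|\le m^2/500 .
\]

Now fix any four sequences with these ranges and separation. Each difference in $V$ has variance $2\rho(0)^2-2\rho(x_i-x_j')\rho(y_j'-y_i)\ge1$ for large $m$, and kurtosis $3$. By H\"older's inequality its mean absolute value is at least $1/\sqrt3$, so $\E V\ge m^2/111$. By separation and \eqref{eq:decay}, changing one of the $36m^2$ coefficients changes $V$ by $O(1)$. McDiarmid's inequality gives $\PP(V\le m^2/200)\le e^{-m^2/K}$.

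The set of all such quadruples of sequences has an $m^{-2}$-net of size $e^{O(m\log m)}$ in the maximum norm, and passing to the net changes $V$ by $O(m)$. Hence, with probability tending to one, $V\ge m^2/300$ for all of them. This proves the claim.

\medskip\emph{Step 3: the random margin.} Fix a small $\delta>0$ and assume that $\theta\le\delta$. Testing only gets harder with fewer observations, and $(m/\theta)^{4/3}\le m/\theta^2$ when $m\theta^2\le1$. It is therefore enough to treat samples of size at most $n$ in two cases.
\begin{itemize}
\item[I.] $n=\delta m/\theta^2$. Put $\gamma=0$ and $\phi_\sigma=\id$.
\item[II.] $m\theta^2\ge1$ and $n=\delta(m/\theta)^{4/3}$. Put $N=\lfloor m^2/n\rfloor\ge1$ and $\gamma=N/(6m)$. Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, independent of the $\xi_{ij}$. Let $\phi_\sigma(0)=0$, and let $\phi_\sigma$ have slope $1+\gamma\sigma_b$ on $[(b-1)/(2N),b/(2N)]$ and slope $1-\gamma\sigma_b$ on the mirror image of this interval under $y\mapsto1-y$.
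\end{itemize}
Then $\phi_\sigma(1)=1$, and $\phi_\sigma-\id$ is invariant under $y\mapsto1-y$. With $\tau=n\theta^2/m^2$ and $S=m^2\tau^2$, substitution gives
\begin{equation}\label{eq:par}
\gamma\le\delta,\qquad m^2\tau^3\le\delta^3,\qquad S\gamma^2\le\delta^4,\qquad S=\delta^2\text{ in case I},\qquad S\le2\delta^3N\text{ in case II}.
\end{equation}
Under hypothesis $\iota$, the observations have density $\phi_\sigma'(y)\{1+\theta g_\iota(x,\phi_\sigma(y))\}$. Their copula is $C_\iota$, and their margins are $\id$ and $\phi_\sigma$. Let $\mathbf P_\iota$ be the law of a Poisson process with $3n$ times this density as intensity, averaged over $\xi$ and $\sigma$. The process has at least $n$ points except with probability $O(1/n)=O(\delta)$. In view of Step 2, the theorem follows, for $\delta$ small and then $\varepsilon_0$ small, from
\begin{equation}\label{eq:goal}
\|\mathbf P_0-\mathbf P_1\|\lesssim\delta .
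\end{equation}

\medskip\emph{Step 4: signed Poisson laws.} For finite complex measures on point configurations in $[0,1]^2$, let $*$ denote convolution under superposition. Then $\|\mu*\nu\|\le\|\mu\|\,\|\nu\|$. For a bounded complex function $\lambda$, let $\Pi_\lambda$ be the measure whose $j$-point part is $e^{-\int\lambda}\lambda^{\otimes j}/j!$. It has mass one, and $\Pi_\lambda*\Pi_{\lambda'}=\Pi_{\lambda+\lambda'}$. For $\lambda\ge0$ it is a Poisson law, and $\langle\mu,\nu\rangle_\lambda$ will denote the mean under $\Pi_\lambda$ of the product of the densities of $\mu$ and $\nu$. If $|h|$ and $|h'|$ are bounded by multiples of $\lambda$, then
\begin{equation}\label{eq:fock}
\langle\Pi_{\lambda+h},\Pi_{\lambda+h'}\rangle_\lambda=\exp\Big(\int hh'/\lambda\Big).
\end{equation}

Write a bounded real symmetric kernel of finite rank as $R=\sum_jr_je_j\otimes e_j$ with orthonormal $e_j$. Put $\zeta_R=\sum_j\sqrt{r_j}\,G_je_j$, where the $G_j$ are independent standard normal variables and the root is imaginary if $r_j<0$. Define $\Gamma(\lambda,R)=\E\,\Pi_{\lambda+\zeta_R}$. This is a finite measure, since $\|\Pi_\lambda\|\le e^{2\int|\lambda|}$. Its generating functional is
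\[
\int\prod_i\{1+t(z_i)\}\dd\Gamma(\lambda,R)=\exp\Big(\int\lambda t+\frac12\iint R\;t\otimes t\Big),\qquad-1\le t\le0 .
\]
Generating functionals determine measures. So for real $\lambda$, the measure $\Gamma(\lambda,R)$ is real, has mass one, and satisfies
\begin{equation}\label{eq:conv}
\Gamma(\lambda,R)*\Gamma(\lambda',R')=\Gamma(\lambda+\lambda',R+R').
\end{equation}

Fix $\iota$ and $\sigma$. Write $3n\theta\phi_\sigma'(y)g_\iota(x,\phi_\sigma(y))=\sum_e\xi_eh_e(x,y)$, where $e=(i,j)$. Then $\sum_eh_e\otimes h_e=9n^2\theta^2\Sigma_\iota^\sigma$, with
\[
\Sigma_\iota^\sigma=\phi_\sigma'(y)\phi_\sigma'(y')\,\Sigma_\iota\big((x,\phi_\sigma(y)),(x',\phi_\sigma(y'))\big).
\]
We claim that, for a constant $\lambda\ge n$,
\begin{equation}\label{eq:gauss}
\big\|\E\,\Pi_{\lambda+\sum_e\xi_eh_e}-\Gamma(\lambda,9n^2\theta^2\Sigma_\iota^\sigma)\big\|\lesssim\delta^3 .
\end{equation}
By \eqref{eq:decay}, $\sum_e|h_e|\le K_0\theta n$ for a constant $K_0$. Put $\lambda_e=|h_e|/(K_0\theta)$, so that $\sum_e\lambda_e\le\lambda$ and $\tau_e=\int h_e^2/\lambda_e\lesssim\tau$. The first measure in \eqref{eq:gauss} is the convolution of $\Pi_{\lambda-\sum\lambda_e}$ with the measures $\mu_e=\E\,\Pi_{\lambda_e+\xi_eh_e}$, which are probability measures for small $\theta$. The second is obtained by replacing each $\mu_e$ with $\mu_e'=\E\,\Pi_{\lambda_e+G_1h_e}$. By the Cauchy--Schwarz inequality and \eqref{eq:fock},
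\[
\|\mu_e-\mu_e'\|^2\le\sum_{j\ge0}\big(\E\xi_e^j-\E G_1^j\big)^2\,\frac{\tau_e^j}{j!}\le\sum_{j\ge6}\tau_e^j\lesssim\tau^6 .
\]
The left-hand side of \eqref{eq:gauss} is thus at most $(1+K\tau^3)^{36m^2}-1$, which is $O(\delta^3)$ by \eqref{eq:par}. The same argument applies with $\id$ in place of $\phi_\sigma$. In particular, $\Gamma_*=\Gamma(n,9n^2\theta^2\Sigma_1)$ has norm at most $2$.

\medskip\emph{Step 5: removing the common factor.} Define the probability measures $U_\sigma=\E_\xi\Pi_{2n+\sum\xi_eh_e}$ and $U=\E_\xi\Pi_{2n+3n\theta g_1}$. Given $\sigma$, let $W$ be a Poisson process on $[0,1]^2$ with intensity $n(3\phi_\sigma'(y)-2)>0$. Then
\[
\mathbf P_\iota=\E_\sigma\big[\Pi_{n(3\phi_\sigma'-2)}*U_\sigma\big].
\]
Let $\mathbf P$ be the same expression with $U$ in place of $U_\sigma$. It does not depend on $\iota$. Revealing $W$ can only increase the distance, so
\begin{equation}\label{eq:reveal}
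\|\mathbf P_\iota-\mathbf P\|\le\E\,\big\|\E(U_\sigma\mid W)-U\big\|,
\end{equation}
and the norm on the right never exceeds $2$. Put $R_\sigma=9n\theta^2(\Sigma_\iota^\sigma-\Sigma_1)$. By \eqref{eq:conv} and \eqref{eq:gauss}, up to errors of norm $O(\delta^3)$, the measure $U_\sigma$ equals $\Gamma_**\Gamma(n,nR_\sigma)$ and $U$ equals $\Gamma_**\Pi_n$. Using $\|\Gamma_*\|\le2$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:chi}
\big\|\E(U_\sigma\mid W)-U\big\|\le K\delta^3+2\Big(\E\big[\langle\Gamma(n,nR_\sigma),\Gamma(n,nR_{\tilde\sigma})\rangle_n\,\big|\,W\big]-1\Big)^{1/2},
\end{equation}
where $\sigma$ and $\tilde\sigma$ are independent draws from the conditional law of $\sigma$ given $W$.

\medskip\emph{Step 6: the second moment.} By \eqref{eq:decay} and Schur's test, $\|R_\sigma\|_{\rm op}\lesssim\tau\le\delta$ and $\|R_\sigma\|_{\rm HS}^2\lesssim S$. For two such kernels $R,R'$ and independent $\zeta_R,\zeta_{R'}$, \eqref{eq:fock} gives
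\[
\langle\Gamma(n,nR),\Gamma(n,nR')\rangle_n=\E\exp\Big(\int\zeta_R\zeta_{R'}\Big)=\exp\Big(\sum_{j\ge1}\frac{\tr\{(RR')^j\}}{2j}\Big).
\]
Fubini's theorem applies in the first equality because $\E\exp(\frac12\int|\zeta_R|^2)<\infty$. For the second, $\int\zeta_R\zeta_{R'}=G^\top MG'$ for standard normal vectors $G,G'$ and a complex matrix $M$ of norm less than one, with $\tr\{(MM^\top)^j\}=\tr\{(RR')^j\}$. The Gaussian integral equals $\det(I-MM^\top)^{-1/2}$. The terms with $j\ge2$ add up to $O(\tau^2S)=O(\delta^3)$, and the term with $j=1$ is $\frac12\langle R,R'\rangle_{\rm HS}$.

Write $\Sigma_\iota^\sigma-\Sigma_1=A_\sigma+E_\sigma$, where $A_\sigma=0$ for $\iota=1$ and
\[
A_\sigma=\rho\big(x-\phi_\sigma(y')\big)\,\rho\big(\phi_\sigma(y)-x'\big)\qquad\text{for }\iota=0 .
\]
The periodic extension of $\phi_\sigma-\id$ is $\gamma$-Lipschitz. So \eqref{eq:decay} yields
\[
\big|\rho(\phi_\sigma(y)-\phi_\sigma(y'))-\rho(y-y')\big|\lesssim\gamma(1+m|y-y'|_\circ)^{-1}.
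\]
Together with $|\phi_\sigma'-1|\le\gamma$, this gives $\|E_\sigma\|_{\rm HS}\lesssim\gamma/m$.

If $T,\tilde T$ are independent copies of a bounded random element of a Hilbert space, then $\E e^{\langle T,\tilde T\rangle}=\sum_j\|\E\,T^{\otimes j}\|^2/j!$. Addition of two vectors is a linear map of norm $\sqrt2$. Comparing the series term by term therefore gives
\[
\E\exp\langle T_1+T_2,\tilde T_1+\tilde T_2\rangle\le\E\exp\big(2\langle T_1,\tilde T_1\rangle+2\langle T_2,\tilde T_2\rangle\big).
\]
Hence the conditional mean on the right of \eqref{eq:chi} is at most
\[
\exp(K\delta^3+KS\gamma^2)\;\E\big[\exp\big(81n^2\theta^4\langle A_\sigma,A_{\tilde\sigma}\rangle_{\rm HS}\big)\,\big|\,W\big].
\]
The first factor is $1+O(\delta^3)$ by \eqref{eq:par}, which settles $\iota=1$. For $\iota=0$, integration over $x$ and $x'$ gives
\[
\langle A_\sigma,A_{\tilde\sigma}\rangle_{\rm HS}=\Big(\sum_l\hat\rho(l)^2q_l\Big)^2,\qquad q_l=\int_0^1\cos\big\{2\pi l(\phi_\sigma-\phi_{\tilde\sigma})(y)\big\}\dd y .
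\]
As $\sum_l\hat\rho(l)^2\lesssim1/m$, Jensen's inequality bounds the second factor by $\max_{m<l<3m}\E[e^{KSq_l^2}\mid W]$. By \eqref{eq:reveal} and \eqref{eq:chi}, the bound \eqref{eq:goal} will follow if, outside an event of probability $O(\delta)$,
\begin{equation}\label{eq:overlap}
\max_{m<l<3m}\E\big[e^{KSq_l^2}\,\big|\,W\big]\le1+O(\delta^2).
\end{equation}
In case I this holds because $S=\delta^2$.

\medskip\emph{Step 7: the overlap in case II.} Given $W$, the signs are independent. The probabilities $p_b=\PP(\sigma_b=1\mid W)$ are independent and identically distributed, since $p_b$ depends only on two Poisson counts with means $n(1\pm3\gamma\sigma_b)/(2N)$. The Hellinger affinity between the laws of these counts for $\sigma_b=1$ and $\sigma_b=-1$ equals $2\E\sqrt{p_b(1-p_b)}$. It is at least $e^{-Kn\gamma^2/N}$, and $n\gamma^2/N\le1/36$. So the variables $a_b=\{1-p_b(1-p_b)\}^{1/2}$ satisfy $\E a_b^2\le a_*^2$ for an absolute constant $a_*<1$.

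For $m<l<3m$, put $\beta=\pi l\gamma/N\in(\pi/6,\pi/2)$. Then
\[
\big|\E(e^{\mathrm i\beta\sigma_b}\mid W)\big|^2=1-4p_b(1-p_b)\sin^2\beta\le a_b^2 .
\]
Fix $W$ and $\tilde\sigma$. Splitting the integral defining $q_l$ into the $N$ intervals and their mirror images gives
\[
q_l=\frac1N\,\mathrm{Re}\sum_{b=1}^Ne^{\mathrm i\beta(\sigma_1+\dots+\sigma_{b-1})}z_b(\sigma_b)
\]
for functions $z_b$ with $|z_b|\le1$. For $0\le b\le N$, define
\[
V_b=1+\sum_{b'=b+1}^N\ \prod_{b<j<b'}a_j .
\]
Given $\sigma_1,\dots,\sigma_b$, the terms of $q_l$ with index at least $b$ have a total conditional mean of modulus at most $V_b/N$. The other terms depend only on $\sigma_1,\dots,\sigma_{b-1}$. Thus the Doob martingale of $q_l$ starts within $V_0/N$ of zero, and its $b$th increment is at most $2V_b/N$ in absolute value.

Minkowski's inequality gives $(\E V_b^2)^{1/2}\le1+1/(1-a_*)$. Hence the event $\{\sum_{b=0}^NV_b^2\le N/\delta\}$, which involves neither $l$ nor $\tilde\sigma$, has probability $1-O(\delta)$. On this event, the Azuma--Hoeffding inequality gives
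\[
\PP\big\{|q_l|>(1+t)(\delta N)^{-1/2}\,\big|\,W,\tilde\sigma\big\}\le2e^{-t^2/8},\qquad t>0 .
\]
Since $S/(\delta N)\le2\delta^2$, integrating this tail proves \eqref{eq:overlap} for small $\delta$. \qed

\section{Proof of Theorem~\ref{thm:glide}}\label{app:glide}

Consider the periodic function
\[
g(u,v)=\cos2\pi(u+3v)-\cos2\pi(3u+v)+\cos2\pi(2u+4v)+\cos2\pi(4u+2v).
\]
It satisfies $g(v,u)=g(u,v+1/2)$. However, $g(u,v+t)$ is not symmetric in $(u,v)$ for any $t$. Indeed, the frequencies $(1,3)$ and $(3,1)$ would require $e^{4\pi\mathrm it}=-1$, while $(2,4)$ and $(4,2)$ would require $e^{4\pi\mathrm it}=1$.

Let $\chi$ equal $1$ on $[1/4,3/4]$, vanish outside $[1/8,7/8]$, and be linear in between. It is a convolution with the uniform density on $[0,1/8]$, so its Fourier coefficients vanish at nonzero multiples of $8$. For $m\ge16$ a multiple of $8$ and $0<\theta\le1/8$, it follows that
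\[
c(u,v)=1+\theta\chi(u)\chi(v)g(mu,mv)
\]
is the density of a copula $C$, with values in $[1/2,3/2]$ and H\"older constant $O(\theta m^s)$.

\emph{Closeness to the transpose.} Let $\phi$ fix $0$ and $1$, equal $y+1/(2m)$ on $[1/16,15/16]$, and be linear on the two remaining intervals. The law $P$ with density $\phi'(y)c(\phi(y),x)$ has copula $C^\top$. For $y\in[1/16,15/16]$ one has $g(m\phi(y),mx)=g(mx,my)$. For other $y$, both $\chi(y)$ and $\chi(\phi(y))$ vanish. So the density of $P$ differs from $c$ by $O(1/m)$ uniformly. The Kullback--Leibler divergence is then $O(m^{-2})$, and Pinsker's inequality gives $\TV(C^{\otimes n},P^{\otimes n})\lesssim\sqrt n/m$.

\emph{Distance from the null hypothesis.} For $p,p'$ in the torus $(\mathbb R/\mathbb Z)^2$, put
\[
\Psi(p,p')=\int_0^1\!\!\int_0^1\big|g(u+p_1,v+p_2')-g(v+p_1',u+p_2)\big|\dd u\dd v .
\]
This function is continuous, and it is positive when $p=p'$. By compactness, there is an integer $r$ such that $\Psi(p,p')\ge1/r$ whenever $p$ and $p'$ lie in the same square of the $r\times r$ grid.

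Suppose that $\Delta(C)<\varepsilon\le1/8$, and take $a,b$ from Lemma~\ref{lem:far}. There are $m/4$ intervals $I=[i/m,(i+1)/m]$ in $[3/8,5/8]$. On at least $m/8$ of them, both $m(a-\id)$ and $m(b-\id)$ oscillate by at most $32\varepsilon$. For such an interval, let $p_I$ be the value of this pair of functions at the left endpoint, modulo $1$. At least $m/(8r^2)$ of the points $p_I$ lie in one grid square.

On these intervals $a$ and $b$ take values in $[1/4,3/4]$, where $\chi=1$. For any two of them, the square $I\times I'$ therefore contributes at least $\theta m^{-2}\{\Psi(p_I,p_{I'})-K\varepsilon\}$ to the integral in Lemma~\ref{lem:far}. Hence
\[
20\varepsilon\ge\frac{\theta}{64r^4}\Big(\frac1r-K\varepsilon\Big).
\]
This is false if $\theta=3000r^5\varepsilon$ and $\varepsilon$ is small. For this $\theta$, then, $\Delta(C)\ge\varepsilon$. Taking $m\asymp k$ such that the H\"older constant of $c$ is at most $L$ finishes the proof. \qed

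\end{document}
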